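# Reweighted Yule–Walker Estimation for High Dimensional Matrix Spatio-Temporal Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dou, He, Tiwari and Yao (2025) introduced two spatio-temporal autoregressions for $p\times q$ matrix time series. Their central limit theorems for the generalized Yule–Walker estimator need at least $(p\vee q)^{11}=o(n)$, where $n$ is the number of periods. Under weak cross-sectional dependence and uniform identification, we show that the right condition for their criterion is $(pq)^3=o(n)$, and that $o(n)$ cannot be replaced by $O(n)$. We then remove this barrier by reweighting the same equations. The new estimator is asymptotically normal whenever $s^2=o(npq)$, where $s$ is the order of the number of parameters. If $p\asymp q$ and the bandwidths are bounded, this asks only that $n\to\infty$, however fast the dimensions grow. Row and column coefficients are estimated at the rates $\sqrt{nq}$ and $\sqrt{np}$. Only finitely many moments are required.

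## 1 Introduction

Matrix-valued time series are often short compared with the size of one observation. In the trading volume study of Dou et al. (2025), each day yields a $60\times5$ matrix, and the model is fitted on windows of 60 days. Such data call for a limit theory in which the number of periods need not dominate the dimensions. We provide one for their model
$$X_t=A_0X_tB_0'+A_1X_{t-1}B_1'+E_t,\tag{1.1}$$
where $X_t$ is $p\times q$. The coefficient matrices are either known weight matrices multiplied by unknown diagonal matrices, or unknown banded matrices.

Let $d=p\vee q$. Theorems 1 and 3 of Dou et al. (2025) state that a generalized Yule–Walker estimator is asymptotically normal. They require at least $d^{11}=o(n)$ in the diagonal model, and at least $k^5d^{11}=o(n)$ when the larger bandwidth is $k$. We know of no later limit theorem for (1.1).

For vector models, Dou et al. (2016) and Gao et al. (2019) recover $\sqrt n$-normality in high dimensions by discarding Yule–Walker equations, while Reuvers and Wijler (2021) band the sample autocovariances. For matrix autoregressions without the contemporaneous term, Chen et al. (2021) treat fixed dimensions, Jiang et al. (2024) prove consistency of a banded estimator when $d^3=o(n)$, and Xu et al. (2026) give error bounds for regularized estimators. Li and Chen (2025) prove $\sqrt n$-normality in a local interaction model, also without a contemporaneous term, when $pq$ grows polynomially in $n$.

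Our results compare as follows when the bandwidths are bounded.

| Criterion | Condition for normality | Case $p=q=d$ |
|---|---|---|
| Unweighted, Dou et al. (2025) | $(p\vee q)^{11}=o(n)$ | $d^{11}=o(n)$ |
| Unweighted, Theorem 3 (sharp) | $(pq)^3=o(n)$ | $d^6=o(n)$ |
| Reweighted, Theorem 1 | $(p\vee q)/(p\wedge q)=o(n)$ | any $d$, with $n\to\infty$ |

Theorem 1 is the main result. It also covers growing bandwidths and arbitrary linear functionals of the parameter. Our regularity conditions are not nested with those of Dou et al., and Section 2.3 compares them.

The unweighted criterion suffers from a many-instrument bias of the kind studied by Bekker (1994). Our weights turn it into least squares for the reduced form. That principle is classical for simultaneous equations (Malinvaud, 1970). It was used for spatial autoregressions by Wang and Lee (2013), and it is related to the best instruments of Lee (2003). The contribution here is the analysis of this nonlinear problem when the number of parameters may exceed every power of $n$.

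Section 2 presents the reweighted estimator and its properties. Section 3 treats the unweighted estimator. All proofs are in the supplementary material.

*Notation.* For matrices, $\langle M,\tilde M\rangle=\mathrm{tr}(M'\tilde M)$. The spectral and Frobenius norms are $\|M\|_2$ and $\|M\|_F$, and $\|M\|_4=\|M'M\|_F^{1/2}$ is the Schatten 4-norm. For a random variable, $|\xi|_r=(\mathbb E|\xi|^r)^{1/r}$. The model may change with $n$, and limits are taken as $n\to\infty$. The positive constants $c,K$, and those implied by $\lesssim$, do not depend on $n$, the dimensions or the bandwidths. They may change from line to line.

## 2 Reweighted Yule–Walker estimation

### 2.1 Models

We observe $X_0,\dots,X_n$ from (1.1). For $\ell=0,1$, the matrices $A_\ell$ and $B_\ell$ lie in linear spaces $\mathcal A_\ell$ and $\mathcal B_\ell$, each carrying a norm $\mu$.

**Diagonal model.** Here $\mathcal A_\ell=\{\mathrm{diag}(\alpha)W_\ell\}$ and $\mathcal B_\ell=\{\mathrm{diag}(\beta)V_\ell\}$. The weight matrices are known, and $W_0$ has zero diagonal. Write $\|W\|_\star$ for the largest absolute row or column sum. Each of the four weight matrices $W$ has $\|W\|_\star\le K$ and rows of Euclidean norm at least $c$. Put $\mu\{\mathrm{diag}(\alpha)W\}=\|W\|_\star\max_i|\alpha_i|$ and $k_A=k_B=0$.

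**Banded model.** Here $\mathcal A_\ell$ and $\mathcal B_\ell$ consist of the matrices with bandwidth at most $k_A$ and $k_B$, where $1\le k_A<p$ and $0\le k_B<q$. Members of $\mathcal A_0$ have zero diagonal. Put $\mu(F)=\|F\|_2$.

In both models $\|F\|_2\le\mu(F)\lesssim\|F\|_F$. Define
$$N=pq,\qquad s=(k_A+1)p+(k_B+1)q,\qquad \epsilon=\frac{s^2}{nN}.$$
The parameter $\theta=(A_0,B_0,A_1,B_1)$ lies in $\mathcal V=\mathcal A_0\times\mathcal B_0\times\mathcal A_1\times\mathcal B_1$, which has dimension at most $4s$. We give $\mathcal V$ the inner product whose norm is
$$\|(F_0,H_0,F_1,H_1)\|^2=\sum_{\ell=0}^1\big(q\|F_\ell\|_F^2+p\|H_\ell\|_F^2\big).$$
Fix positive constants $a_\ell,b_\ell$ with $a_0b_0<1$. The parameter space is
$$\Theta=\{\bar\theta\in\mathcal V:\ \|\bar A_\ell\|_F^2=p,\ \mu(\bar A_\ell)\le a_\ell,\ \mu(\bar B_\ell)\le b_\ell,\ \ell=0,1\}.$$

Let $x_t=\mathrm{vec}(X_t)$, $e_t=\mathrm{vec}(E_t)$, $C_\ell=B_\ell\otimes A_\ell$ and $R=(I-C_0)^{-1}$. The reduced form is
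$$x_t=\Phi x_{t-1}+u_t,\qquad \Phi=RC_1,\qquad u_t=Re_t.$$
A bar marks a quantity evaluated at $\bar\theta$ instead of $\theta$.

### 2.2 Estimation

Let $\hat\Sigma_0=n^{-1}\sum_{t=1}^nx_{t-1}x_{t-1}'$ and $\hat\Sigma_1=n^{-1}\sum_{t=1}^nx_tx_{t-1}'$, with expectations $\Sigma_0$ and $\Sigma_1$. The Yule–Walker residual is
$$Y(\bar\theta)=\hat\Sigma_1-\bar C_0\hat\Sigma_1-\bar C_1\hat\Sigma_0.$$
Dou et al. (2025) minimize $\|Y(\bar\theta)\|_F^2$. We define
$$\hat\theta\in\arg\min_{\bar\theta\in\Theta}\big\|(I-\bar C_0)^{-1}\,Y(\bar\theta)\,(\hat\Sigma_0^{+})^{1/2}\big\|_F^2,\tag{2.1}$$
where $+$ denotes the Moore–Penrose inverse. Since $\hat\Sigma_1\hat\Sigma_0^+\hat\Sigma_0=\hat\Sigma_1$, expanding the square shows that this criterion equals
$$L(\bar\theta)=\frac1n\sum_{t=1}^n\|x_t-\bar\Phi x_{t-1}\|_2^2$$
up to a term free of $\bar\theta$. Thus $\hat\Sigma_0$ never has to be inverted. As in Dou et al., the theory concerns a global minimizer.

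Each pair $(A_\ell,B_\ell)$ is determined only up to a common sign. For every estimator we choose the sign that makes the estimate of $A_\ell$ have nonnegative inner product with $A_\ell$.

### 2.3 Asymptotic properties

**Condition 1.** The process $\{x_t\}$ is strictly stationary with mean zero, $\mathbb E(e_tx_{t-1}')=0$, and the eigenvalues of $\Sigma_0$ lie in $[c,K]$. In addition, one of the following holds.

(a) The $\alpha$-mixing coefficients of $\{x_t\}$ satisfy $\alpha(j)\le Kj^{-12}$. With $f_t=(x_t',x_{t-1}')'$, every nonrandom $M$ satisfies $|f_t'Mf_t-\mathbb E f_t'Mf_t|_5\le K\|M\|_F$.

(b) We have $\sum_{j\ge0}\|\Phi^j\|_2\le K$ and $e_t=\Gamma\varepsilon_t$, where $\|\Gamma\|_2\vee\|\Gamma^{-1}\|_2\le K$. The vectors $\varepsilon_t$ are i.i.d. Their coordinates are independent, with mean 0, variance 1 and eighth moment at most $K$.

**Condition 2.** (i) $\theta\in\Theta$, and for $\ell=0,1$ we have $\mu(A_\ell)\le a_\ell-c$, $\mu(B_\ell)\le b_\ell-c$ and $\|B_\ell\|_F^2\ge cq$.

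(ii) For every $\bar\theta\in\Theta$,
$$\|\Sigma_1-\bar C_0\Sigma_1-\bar C_1\Sigma_0\|_F^2\ge c\sum_{\ell=0}^1\|\bar C_\ell-C_\ell\|_F^2.$$

The mixing rate in Condition 1(a) is already forced by Conditions 1 and 3(i) of Dou et al. (2025). Our bounds on $\Sigma_0$ and on quadratic forms are additional. They exclude pervasive factors, but require no sparse or separable innovation covariance. The restriction $a_0b_0<1$ is stronger than invertibility of $I-C_0$. Condition 2(ii) is a dimension-uniform version of their assumption that the Yule–Walker equations have a unique solution. Section F verifies Conditions 1 and 2 in examples of diverging dimension.

**Proposition 1.** *Let Conditions 1 and 2 hold and $s^2=o(npq)$. Then $\|\hat\theta-\theta\|^2=O_p(s/n)$.*

To describe the limit distribution, let
$$\mathcal T=\{(F_0,H_0,F_1,H_1)\in\mathcal V:\ \langle F_\ell,A_\ell\rangle=0,\ \ell=0,1\},$$
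and let $\Pi$ be the orthogonal projection onto $\mathcal T$. For $v=(F_0,H_0,F_1,H_1)$, the derivatives of $C_\ell$ and $\Phi$ at $\theta$ in the direction $v$ are
$$\dot C_\ell v=B_\ell\otimes F_\ell+H_\ell\otimes A_\ell,\qquad Jv=R\{(\dot C_0v)\Phi+\dot C_1v\}.$$
Define the operator $U$ on $\mathcal T$ by $\langle v,Uw\rangle=\langle Jv,(Jw)\Sigma_0\rangle$. By Lemma 3 below, its eigenvalues lie in $[c,K]$. Finally, put
$$G=\frac1n\sum_{t=1}^nu_tx_{t-1}',\qquad M_v=JU^{-1}\Pi v,\qquad \sigma_v^2=n\,\mathrm{Var}\langle G,M_v\rangle.$$

**Theorem 1.** *Let Conditions 1 and 2 hold in either model, and let $s^2=o(npq)$. For every sequence of nonrandom $v\in\mathcal V$ with $\|v\|=1$,*
$$\sqrt n\,\langle v,\hat\theta-\theta\rangle=\frac1{\sqrt n}\sum_{t=1}^nu_t'M_vx_{t-1}+O_p\Big(\frac{s}{\sqrt{npq}}\Big).\tag{2.2}$$
*If $\liminf\sigma_v>0$, then*
$$\sqrt n\,\langle v,\hat\theta-\theta\rangle/\sigma_v\xrightarrow{d}\mathcal N(0,1).$$
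*Under Condition 1(b), $\sigma_v^2=\mathrm{tr}\{M_v'\,\mathrm{Cov}(u_t)M_v\Sigma_0\}\asymp\|\Pi v\|^2$.*

**Remark 1.** Suppose $v$ selects one free entry $a_{ij}$ of $A_\ell$ in the banded model. The left side of (2.2) is then $\sqrt{nq}(\hat a_{ij}-a_{ij})$, and $\|\Pi v\|^2=1-a_{ij}^2/p$. For an entry of $B_\ell$ it is $\sqrt{np}(\hat b_{ij}-b_{ij})$, and $\Pi v=v$. The diagonal coefficients have the same rates.

**Remark 2.** These rates cannot be improved for Gaussian innovations under Condition 1(b). Take a unit $v\in\mathcal T$, move $\theta$ to $\theta+tv/\sqrt n$, and renormalize. The value $\langle v,\theta\rangle$ changes by an amount of order $t/\sqrt n$. The matrices $\Phi$, $\mathrm{Cov}(u_t)$ and $\Sigma_0$ change by $O(t/\sqrt n)$ in Frobenius norm. The Kullback–Leibler divergence between the two sample distributions is therefore $O(t^2)$. By Le Cam's two-point bound, no estimator has error $o_p(n^{-1/2})$ at both parameters.

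The subsample method of Ibragimov and Müller (2010) gives confidence intervals without estimating $\sigma_v$. Fix $g\ge2$ and put $n'=\lfloor n/g\rfloor$. Let $\hat\theta^{(i)}$ be computed from $X_{(i-1)n'},\dots,X_{in'}$.

**Corollary 1.** *Let the assumptions of Theorem 1 hold, with $\liminf\sigma_v>0$. The one-sample $t$-statistic of the $g$ numbers $\langle v,\hat\theta^{(i)}-\theta\rangle$ converges in distribution to Student's $t_{g-1}$.*

Theorem 1 does not cover bounded $n$, or aspect ratios of order $n$ and above. Its growth condition has the form familiar from Portnoy (1988), with $npq$ as the sample size. We do not claim that it is necessary.

### 2.4 Determination of bandwidth parameters

Let $\bar k_A<p$ and $\bar k_B<q$ be known upper bounds for the bandwidths, and let $\bar\epsilon$ be the value of $\epsilon$ at these bounds. For $1\le k\le\bar k_A$ and $0\le k'\le\bar k_B$, write $\Theta(k,k')$ for the parameter space with bandwidths $(k,k')$. In the spirit of Guo et al. (2016), let $(\hat k_A,\hat k_B)$ minimize
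$$N^{-1}\min_{\bar\theta\in\Theta(k,k')}L(\bar\theta)+\omega_n(k+k').$$
Let $\delta_n$ be the infimum of $N^{-1}\|\bar\Phi-\Phi\|_F^2$ over all the spaces $\Theta(k,k')$ with $k<k_A$ or $k'<k_B$.

**Theorem 2.** *Let the assumptions of Theorem 1 hold at the true bandwidths. Suppose $\bar\epsilon^{1/2}=o(\omega_n)$ and $(\bar k_A+\bar k_B)\omega_n=o(\delta_n)$. Then $\mathbb P(\hat k_A=k_A,\hat k_B=k_B)\to1$. Consequently, Theorem 1 and Corollary 1 hold with estimated bandwidths.*

No identification is needed in the overfitted models. If $p\asymp q$, the upper bounds are fixed and $\delta_n\ge c$, one may take $\omega_n=n^{-1/4}$.

## 3 Unweighted Yule–Walker estimation

Let $\tilde\theta$ minimize $\|Y(\bar\theta)\|_F^2$ over $\Theta$. This is the criterion of Dou et al. (2025), with the last observation omitted from $\hat\Sigma_0$ as in their proofs. Put
$$\tilde Jv=(\dot C_0v)\Sigma_1+(\dot C_1v)\Sigma_0=(I-C_0)(Jv)\Sigma_0,\qquad \tilde G=(I-C_0)G.$$
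Define $\tilde U$ on $\mathcal T$ by $\langle v,\tilde Uw\rangle=\langle\tilde Jv,\tilde Jw\rangle$, and let $\tilde\sigma_v^2=n\,\mathrm{Var}\langle\tilde G,\tilde J\tilde U^{-1}\Pi v\rangle$.

The restriction to $\mathcal T$ is essential. The matrices $U_{\rm diag}$ and $U_{\rm band}$ that Dou et al. assume invertible are Gram matrices of $\tilde J$ on all of $\mathcal V$. They are always singular, because $\tilde J(A_0,-B_0,0,0)=0$. Chen et al. (2021) account for the same degeneracy in the matrix autoregression.

**Theorem 3.** *Let Conditions 1 and 2 hold, and let $s=O(pq)$.*

*(i) Suppose $(pq)^3=o(n)$. For every sequence of nonrandom unit $v\in\mathcal V$ with $\liminf\tilde\sigma_v>0$,*
$$\sqrt n\,\langle v,\tilde\theta-\theta\rangle/\tilde\sigma_v\xrightarrow{d}\mathcal N(0,1).$$

*(ii) Suppose $(pq)^3/n\to\gamma\in(0,\infty)$ and $p\wedge q\to\infty$. Let Condition 1(b) hold with $e_t\sim\mathcal N(0,I)$. Let the four coefficient matrices have nonnegative entries, with $A_0$ and $B_0$ symmetric. Then the convergence in (i) fails for some unit $v\in\mathcal T$ with $\tilde\sigma_v\asymp1$.*

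The requirement $s=O(pq)$ always holds in the diagonal model. For positive bandwidths it follows from the bandwidth restriction in Theorem 3 of Dou et al. Example 2 in Section F satisfies the model assumptions of (ii).

# Supplementary material

Write $m=p\wedge q$, $\nu=s/N$ and $D=\hat\Sigma_0-\Sigma_0$. Then $\nu\ge1/m$ and $\epsilon=s\nu/n$. For $\bar\theta\in\Theta$, put $h=\bar\theta-\theta$ and $\Delta=\bar\Phi-\Phi$. Expanding the square gives
$$L(\bar\theta)-L(\theta)=\langle\Delta,\Delta\Sigma_0\rangle+\langle D,\Delta'\Delta\rangle-2\langle G,\Delta\rangle.\tag{S.1}$$
We use three lemmas, which are proved in Section E.

**Lemma 1.** *Let Conditions 1 and 2(i) hold, and let $M$ be nonrandom.*

*(i) For $Z\in\{G,D\}$, $|\langle Z,M\rangle|_4\lesssim n^{-1/2}\|M\|_F$.*

*(ii) Suppose $\|M\|_F\lesssim1$ and $\sigma^2=n\,\mathrm{Var}\langle G,M\rangle\ge c$. Fix $g\ge1$, and let $G^{(i)}$ be the version of $G$ on the $i$th segment of length $n'$. Then $(\sqrt{n'}\langle G^{(i)},M\rangle/\sigma)_{i\le g}\xrightarrow{d}\mathcal N(0,I_g)$.*

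**Lemma 2.** *Under Conditions 1 and 2(i), there is a random variable $\zeta\ge0$ with $\mathbb E\zeta\lesssim1$ such that, simultaneously for all $\bar\theta\in\Theta$,*
$$|\langle G,\Delta\rangle|+|\langle D,\Delta'\Delta\rangle|\le\zeta\big(\sqrt{s/n}\,\|h\|+\sqrt\epsilon\,\|h\|^2\big).$$

**Lemma 3.** *Let Conditions 1 and 2(i) hold. If $\bar\theta\in\Theta$ and $\langle\bar A_\ell,A_\ell\rangle\ge0$ for $\ell=0,1$, then*
$$q\|\bar A_\ell-A_\ell\|_F^2+p\|\bar B_\ell-B_\ell\|_F^2\lesssim\|\bar C_\ell-C_\ell\|_F^2,\tag{S.2}$$
$$\|h-\Pi h\|\lesssim N^{-1/2}\|h\|^2.\tag{S.3}$$
*If Condition 2(ii) also holds, then $\|h\|\lesssim\|\Delta\|_F$ for such $\bar\theta$, and the eigenvalues of $U$ and $\tilde U$ lie in $[c,K]$.*

## A Proof of Proposition 1

Take $\bar\theta=\hat\theta$. By (S.1) and Lemmas 2 and 3,
$$0\ge(c-2\zeta\sqrt\epsilon)\|h\|^2-2\zeta\sqrt{s/n}\,\|h\|.$$
Since $\zeta=O_p(1)$ and $\epsilon\to0$, the claim follows. $\square$

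## B Proofs of Theorem 1 and Corollary 1

Throughout this section $h=\hat\theta-\theta$. The bound in Proposition 1 alone is too weak to control the quadratic remainder, so we also bound $h$ in the Schatten 4-norm. Fernández-Val and Weidner (2016) use non-Euclidean norms for a similar purpose with incidental parameters.

### B.1 Geometry of the parameter space

Identify $v=(F_0,H_0,F_1,H_1)$ with the $4N\times4N$ block diagonal matrix whose blocks $v^{[1]},\dots,v^{[4]}$ are
$$I_q\otimes F_0,\quad H_0\otimes I_p,\quad I_q\otimes F_1,\quad H_1\otimes I_p.$$
Then $\|v\|=\|v\|_F$, and
$$\|v\|_2\le m^{-1/2}\|v\|\le\nu^{1/2}\|v\|,\qquad\|v\|_4\le m^{-1/4}\|v\|.\tag{B.1}$$

Let $\{\phi_r\}$ be the orthonormal basis of $\mathcal V$ with one element for each free coefficient. In the banded model, the nonzero component of $\phi_r$ has a single nonzero entry. In the diagonal model it has a single nonzero row, proportional to that row of the weight matrix. Summing over the basis gives
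$$\Big\|\sum_r\phi_r\phi_r'\Big\|_2+\Big\|\sum_r\phi_r'\phi_r\Big\|_2\lesssim\frac{k_A+1}q+\frac{k_B+1}p=\nu.$$
For the diagonal model, this uses the bounded spectral norms of the weight matrices and the lower bound on their row norms.

Write $v^\circ$ for either $v$ or $v'$. It follows that, for all conformable $P$ and $Q$,
$$\sum_r\|P\phi_r^\circ Q\|_F^2\lesssim\nu\min\big(\|P\|_2^2\|Q\|_F^2,\ \|P\|_F^2\|Q\|_2^2\big).\tag{B.2}$$

### B.2 The first-order condition

Fix $\lambda>0$ and let $\mathcal E=\{\|h\|\le\lambda\sqrt{s/n}\}$. By Proposition 1, $\limsup_n\mathbb P(\mathcal E^c)\to0$ as $\lambda\to\infty$. In the rest of this section $n$ is large, and implied constants may depend on $\lambda$. On $\mathcal E$,
$$\|h\|_2\le m^{-1/2}\|h\|\le\nu^{1/2}\|h\|\le\lambda\sqrt\epsilon\to0.\tag{B.3}$$

Since $\mu\lesssim\|\cdot\|_F$, the inequality constraints in $\Theta$ are slack at $\hat\theta$ on $\mathcal E$. Any point of $\mathcal V$ close to $\hat\theta$ can therefore be rescaled into $\Theta$ without changing $L$. Let $\hat J$ be the derivative of $\bar\Phi$ at $\hat\theta$. We obtain
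$$\langle\hat Jw,\ \Delta\hat\Sigma_0-G\rangle=0\qquad\text{for all }w\in\mathcal V.$$
Taking $w=U^{-1}\Pi v$ gives, on $\mathcal E$,
$$\langle v,h\rangle=\langle G,Jw\rangle-\varrho_1(v)-\varrho_2(v)-\varrho_3(v),\tag{B.4}$$
where
$$\begin{aligned}
\varrho_1(v)&=\langle Jw,\{J(h-\Pi h)\}\Sigma_0\rangle-\langle v,h-\Pi h\rangle,\\
\varrho_2(v)&=\langle D,\Delta'\hat Jw\rangle-\langle G,\hat Jw-Jw\rangle,\\
\varrho_3(v)&=\langle\hat Jw,\Delta\Sigma_0\rangle-\langle Jw,(Jh)\Sigma_0\rangle.
\end{aligned}$$
All terms are linear in $v$, and $\|Jw\|_F\lesssim\|w\|\lesssim\|v\|$. By (S.3),
$$|\varrho_1(v)|1_{\mathcal E}\lesssim\frac{s}{n\sqrt N}\|v\|=\sqrt{\epsilon/n}\,\|v\|.\tag{B.5}$$

To treat $\varrho_2$ and $\varrho_3$ we expand in powers of $h$. A *word of degree $j$* is a product $P_0h^\circ P_1\cdots h^\circ P_j$, where the $P_i$ are nonrandom, possibly rectangular, and satisfy $\|P_i\|_2\le K$. A *$w$-word of degree $j$* is a word of degree $j+1$ in which one factor $h^\circ$ is replaced by $w^\circ$.

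At $\bar\theta=\theta+h$ we have
$$\bar\Phi=\sum_{i\ge0}\{R(\bar C_0-C_0)\}^iR\bar C_1,\qquad \bar C_0-C_0=h^{[1]}\theta^{[2]}+\theta^{[1]}h^{[2]}+h^{[1]}h^{[2]},$$
and similarly for $\bar C_1-C_1$. Each block of $h$ is obtained by multiplying $h$ by selection matrices. Hence the part of $\bar\Phi$ of degree $j$ is a sum of at most $K^j$ words. By (B.3), on $\mathcal E$ the series converges absolutely and can be differentiated term by term. Consequently:

- $\varrho_2(v)$ is a sum over $j\ge1$ of at most $K^j$ terms $\pm\langle Z,M\rangle$, where $Z\in\{G,D\}$ and $M$ is a $w$-word of degree $j$.
- $\varrho_3(v)$ is a sum over $j\ge2$ of at most $K^j$ traces of $w$-words of degree $j$.

### B.3 The term $\varrho_2$

Let $v$ be nonrandom, and let $M$ be a $w$-word of degree $j$. Form the nonrandom matrix $M_{r_1\dots r_j}$ by replacing the factors $h$ with $\phi_{r_1},\dots,\phi_{r_j}$. Expanding $h$ in the basis and using the Cauchy–Schwarz inequality,
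$$|\langle Z,M\rangle|\le\|h\|^j\,\Xi,\qquad \Xi^2=\sum_{r_1,\dots,r_j}\langle Z,M_{r_1\dots r_j}\rangle^2.$$
By Minkowski's inequality and Lemma 1(i),
$$|\Xi|_4^2\lesssim n^{-1}\sum_{r_1,\dots,r_j}\|M_{r_1\dots r_j}\|_F^2\le n^{-1}(K\nu)^j\|w\|^2.$$
The last step applies (B.2) to the outermost factors in turn, always keeping the Frobenius norm on the side that contains $w$. Summing over $j$ and using (B.3),
$$|\varrho_2(v)1_{\mathcal E}|_4\lesssim n^{-1/2}\|v\|\sum_{j\ge1}(K\lambda\sqrt\epsilon)^j\lesssim\sqrt{\epsilon/n}\,\|v\|.\tag{B.6}$$

### B.4 A Schatten norm bound

By cyclic permutation, each trace in $\varrho_3(v)$ has the form
$$\mathrm{tr}(\tilde w\,h^\circ Q\,h^\circ).\tag{B.7}$$
Here $\tilde w$ is a $4N\times4N$ matrix that does not involve $h$, with $\|\tilde w\|_F\lesssim\|v\|$. Also $\|Q\|_2\le K^j\|h\|_2^{j-2}$. Hölder's inequality for Schatten norms and (B.3) give $|\varrho_3(v)|\lesssim\|v\|\|h\|_4^2$ on $\mathcal E$, simultaneously for all $v$.

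Define $z\in\mathcal V$ by $\langle v,z\rangle=-\varrho_3(v)1_{\mathcal E}$, and put $y=h1_{\mathcal E}-z$. Then $\|z\|\lesssim\|h\|_4^2$. By (B.1) and (B.3), on $\mathcal E$,
$$\|z\|_4\lesssim m^{-1/4}\|h\|_4^2\le m^{-1/2}\|h\|\,\|h\|_4\le\lambda\sqrt\epsilon\,\|h\|_4.$$
For large $n$ this implies $\|h\|_4\le2\|y\|_4$ on $\mathcal E$. Hence
$$\|z\|_4^2\lesssim m^{-1/2}\|y\|_4^4.\tag{B.8}$$
Moreover, (B.4)–(B.6) and Lemma 1(i) show that every nonrandom $v$ satisfies
$$|\langle v,y\rangle|_4\lesssim n^{-1/2}\|v\|.\tag{B.9}$$

For $F\in\mathcal A_\ell$ with rows $F_{i\cdot}$,
$$\|F\|_4^4\lesssim(k_A+1)\sum_i\|F_{i\cdot}\|_2^4.$$
In the banded model this holds because $\|F\|_4^4=\sum_{|i-i'|\le2k_A}\langle F_{i\cdot},F_{i'\cdot}\rangle^2$. In the diagonal model it follows from $\|\mathrm{diag}(\alpha)W\|_4^4\le\|W\|_2^4\sum_i\alpha_i^4$.

If $F$ is a component of $y$, then $q\|F_{i\cdot}\|_2^2$ is a sum of at most $2k_A+1$ terms $\langle\phi_r,y\rangle^2$. Thus (B.9) gives
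$$\mathbb E\|I_q\otimes F\|_4^4=q\,\mathbb E\|F\|_4^4\lesssim\frac{(k_A+1)^3p}{qn^2}\le\frac{(k_A+1)\epsilon}n.$$
The components in $\mathcal B_\ell$ are treated in the same way. With $\kappa=1+(k_A\vee k_B)$, we obtain $\mathbb E\|y\|_4^4\lesssim\kappa\epsilon/n$.

We also have $\kappa^2\le nm\epsilon$. Indeed, suppose $q\le p$, so that $nm\epsilon=s^2/p$. Then $(k_A+1)^2p\le s^2$, and $(k_B+1)^2p\le(k_B+1)qp\le s^2$. The case $p\le q$ is symmetric. Now (B.8) yields
$$\mathbb E\|z\|_4^2\lesssim\frac{\kappa\epsilon}{n\sqrt m}\le\epsilon\sqrt{\epsilon/n}.\tag{B.10}$$

### B.5 The term $\varrho_3$ and the conclusion

Let $v$ be a nonrandom unit vector, so that $\tilde w$ in (B.7) is nonrandom. By the singular value decomposition, $\tilde w=M_1M_2$ with square factors satisfying $\|M_1\|_4^2=\|M_2\|_4^2=\|\tilde w\|_F\lesssim1$. The absolute value of (B.7) is at most
$$\|Q\|_2\,\|M_2h^\circ\|_F\,\|h^\circ M_1\|_F.$$

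By (B.9), the second moment matrix of the coordinates of $y$ has spectral norm $O(1/n)$. Using (B.2) and $\|M_2\|_F^2\le2\sqrt N\|M_2\|_4^2$,
$$\mathbb E\|M_2y^\circ\|_F^2\lesssim\frac1n\sum_r\|M_2\phi_r^\circ\|_F^2\lesssim\frac{\nu\sqrt N}n=\sqrt{\epsilon/n}.$$
By (B.10), $\mathbb E\|M_2z^\circ\|_F^2\le\|M_2\|_4^2\,\mathbb E\|z\|_4^2\lesssim\sqrt{\epsilon/n}$. The same two bounds hold for $y^\circ M_1$ and $z^\circ M_1$. The Cauchy–Schwarz inequality now gives
$$\mathbb E\{|\varrho_3(v)|1_{\mathcal E}\}\lesssim\sqrt{\epsilon/n}\sum_{j\ge2}K^j(\lambda\sqrt\epsilon)^{j-2}\lesssim\sqrt{\epsilon/n}.$$

Since $\lambda$ is arbitrary, this bound and (B.4)–(B.6) prove (2.2). Lemma 1(ii) with $g=1$ gives the normal limit.

Under Condition 1(b), the variables $u_t'M_vx_{t-1}$ are martingale differences and $u_t$ is independent of $x_{t-1}$. This gives the variance formula. The eigenvalues of $\mathrm{Cov}(u_t)$, $\Sigma_0$ and $U$ lie in $[c,K]$, so $\sigma_v\asymp\|M_v\|_F\asymp\|\Pi v\|$.

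For Corollary 1, apply (2.2) to each segment, and then use Lemma 1(ii) and the continuous mapping theorem. $\square$

## C Proof of Theorem 2

Lemma 2 does not use Condition 2(ii), so it applies to $\Theta(\bar k_A,\bar k_B)$. On that space $\|h\|^2\lesssim N$. Since $s/(nN)\le\epsilon$ for any bandwidths, (S.1) gives, uniformly on that space,
$$N^{-1}\{L(\bar\theta)-L(\theta)\}=N^{-1}\langle\Delta,\Delta\Sigma_0\rangle+O_p(\bar\epsilon^{1/2}).$$

At the true pair, the selection criterion is at most $N^{-1}L(\theta)+\omega_n(k_A+k_B)$. At any other pair with $k\ge k_A$ and $k'\ge k_B$, it exceeds this value by at least $\omega_n-O_p(\bar\epsilon^{1/2})$. At all remaining pairs, the excess is at least
$$c\delta_n-(\bar k_A+\bar k_B)\omega_n-O_p(\bar\epsilon^{1/2}).$$
Both lower bounds are positive with probability tending to one. $\square$

## D Proof of Theorem 3

Now let $h=\tilde\theta-\theta$ and $\eta=N/\sqrt{nm}$. In both parts of the theorem, $N^3=O(n)$ and $\eta^2N\to0$.

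Write $\mathbf C=(C_0,C_1)$, and let $\dot{\mathbf C}$ be its derivative at $\theta$. Put $S=(\Sigma_1',\Sigma_0)'$, let $\hat S$ be the sample version, and set $Z=\hat S-S$. Then
$$Y(\bar\theta)=\tilde G-(\bar{\mathbf C}-\mathbf C)\hat S,\qquad\tilde Jw=(\dot{\mathbf C}w)S.$$
Since $\hat\Sigma_1-\Sigma_1=\Phi D+G$, the bound of Lemma 1(i) holds for $Z$ and $\tilde G$. In particular,
$$\|Z\|_F+\|\tilde G\|_F=O_p(N/\sqrt n)=o_p(1).$$

**Preliminary rate.** Let $\delta$ be the value of $\bar{\mathbf C}-\mathbf C$ at $\tilde\theta$. Minimality gives $\|Y(\tilde\theta)\|_F\le\|\tilde G\|_F$, so $\|\delta\hat S\|_F\le2\|\tilde G\|_F$. By Condition 2(ii) and (S.2), $\|\delta S\|_F\ge c\|h\|$. Also $\|\delta\|_2\lesssim m^{-1/2}\|h\|$, so $\|\delta Z\|_F=O_p(\eta)\|h\|$. Therefore
$$\|h\|=O_p(N/\sqrt n)=o_p(1),\qquad \|h\|/\sqrt N=O_p(\eta).$$

**Expansion.** As in Section B.2, with probability tending to one,
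$$\langle(\dot{\mathbf C}_{\tilde\theta}w)\hat S,\ Y(\tilde\theta)\rangle=0\qquad\text{for all }w\in\mathcal V,$$
where $\dot{\mathbf C}_{\tilde\theta}$ is the derivative at $\tilde\theta$. Bilinearity of the Kronecker product gives
$$\|(\dot{\mathbf C}_{\tilde\theta}-\dot{\mathbf C})w\|_F\lesssim\frac{\|w\|\|h\|}{\sqrt N},\qquad\|\delta-\dot{\mathbf C}h\|_F\lesssim\frac{\|h\|^2}{\sqrt N},\qquad\|\dot{\mathbf C}w\|_2\lesssim\frac{\|w\|}{\sqrt m}.$$
Insert these bounds into the first-order condition. Uniformly in $w$,
$$\langle\tilde Jw,\tilde Jh\rangle=\langle\tilde Jw,\tilde G\rangle+\psi(w)+O_p(\eta)\|w\|\|h\|,\qquad\psi(w)=\langle(\dot{\mathbf C}w)Z,\tilde G\rangle.$$
Take $w=\tilde U^{-1}\Pi v$ and use (S.3). Uniformly over unit $v$,
$$\langle v,h\rangle=\langle\tilde Jw,\tilde G\rangle+\psi(w)+O_p(\eta)\|h\|.\tag{D.1}$$

The supremum of the first term on the right is $O_p(\sqrt{s/n})$, by summing second moments over a basis. The supremum of the second is $O_p(\eta N/\sqrt n)$. Hence $\|h\|=O_p(\sqrt{s/n}+\eta N/\sqrt n)$. As $s=O(N)$, the remainder in (D.1) is
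$$n^{-1/2}O_p(\eta\sqrt N+\eta^2N)=o_p(n^{-1/2}).$$

**Part (i).** For nonrandom $w$, take a singular value decomposition $\dot{\mathbf C}w=\sum_{i\le N}\lambda_i\chi_i\tilde\chi_i'$. Then
$$\psi(w)=\sum_{i,j\le N}\lambda_i(\tilde\chi_i'Z)_j(\chi_i'\tilde G)_j.$$
By Lemma 1(i), each product $(\tilde\chi_i'Z)_j(\chi_i'\tilde G)_j$ has $L_2$ norm $O(1/n)$. Also $\sum_i\lambda_i\lesssim\sqrt N\|w\|$. Therefore
$$|\sqrt n\,\psi(w)|_2\lesssim(N^3/n)^{1/2}\|w\|.\tag{D.2}$$
Part (i) follows from (D.1), (D.2) and Lemma 1(ii).

**Part (ii).** Take $w_0=(0,B_0/\sqrt N,0,0)\in\mathcal T$. Then $\|w_0\|\asymp1$ and $\dot{\mathbf C}w_0=(C_0/\sqrt N,0)$. Since $\mathbb E\tilde G=0$,
$$\mathbb E\psi(w_0)=\frac1{n^2\sqrt N}\sum_{t,r=1}^n\mathbb E\{(e_r'C_0x_t)(x_{t-1}'x_{r-1})\}.$$
Every coordinate of $x_t=\sum_{j\ge0}\Phi^jRe_{t-j}$ is a nonnegative combination of independent standard normal variables. Hence every summand is nonnegative. Each summand with $t=r$ equals $\mathrm{tr}(C_0R)\,\mathrm{tr}(\Sigma_0)$. Moreover,
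$$\mathrm{tr}(C_0R)\ge\mathrm{tr}(C_0^2)=\|C_0\|_F^2\ge cN.$$
It follows that $\sqrt n\,\mathbb E\psi(w_0)\ge c(N^3/n)^{1/2}$.

Let $v=\tilde Uw_0/\|\tilde Uw_0\|$. As in Section B.5, $\tilde\sigma_v\asymp1$. By (D.1) and (D.2), $\sqrt n\langle v,h\rangle/\tilde\sigma_v=\xi_n+o_p(1)$, where $\xi_n$ is bounded in $L_2$ and $\liminf\mathbb E\xi_n>0$. If $\xi_n$ converged in distribution to $\mathcal N(0,1)$, uniform integrability would give $\mathbb E\xi_n\to0$. This is a contradiction. $\square$

## E Proofs of Lemmas 1–3

### E.1 Proof of Lemma 1

By scaling, assume $\|M\|_F\le1$. Write $\langle Z,M\rangle=n^{-1}\sum_t\xi_t$, where $\xi_t$ is $u_t'Mx_{t-1}$ or $x_{t-1}'Mx_{t-1}-\langle\Sigma_0,M\rangle$.

**Under Condition 1(a).** Each $\xi_t$ is a centered quadratic form in $f_t$, so $|\xi_t|_5\lesssim1$. We use two standard inequalities (Fan and Yao, 2003, Section 2.6).

- *Davydov's inequality.* For variables measurable with respect to time blocks $j$ apart, $|\mathrm{Cov}(\xi,\tilde\xi)|\le8\alpha(j)^{1-1/r-1/r'}|\xi|_r|\tilde\xi|_{r'}$ when $1/r+1/r'<1$.
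- *The Volkonskii–Rozanov inequality.* For $l$ variables of modulus at most 1, measurable with respect to successive blocks at least $j$ apart, the mean of the product and the product of the means differ by at most $16l\alpha(j)$.

The first gives $|\mathbb E\xi_0\xi_j|\lesssim(j+1)^{-36/5}$. If $t_1\le t_2\le t_3\le t_4$ have largest gap $j$, splitting at that gap gives
$$|\mathbb E\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4}|\le K(j+1)^{-12/5}+|\mathbb E\xi_{t_1}\xi_{t_2}|\,|\mathbb E\xi_{t_3}\xi_{t_4}|.$$
At most $3n(j+1)^2$ ordered quadruples have largest gap $j$. Summing shows $\mathbb E(\sum_{t\le n}\xi_t)^4\lesssim n^2$, which is (i). The same bound holds for sums of any length.

For (ii), the covariance bound gives $\mathrm{Var}(\sum_{t\le j}\xi_t)=j\sigma^2+O(1)$ uniformly in $j\le n$. Divide each segment into blocks of length $\lfloor n^{1/2}\rfloor$, each followed by a gap of length $\lfloor n^{1/4}\rfloor$. The gaps and leftover terms have total variance $O(n^{3/4})$ and are negligible. By the second inequality, treating the blocks as independent changes their joint characteristic function by $o(1)$. The fourth moment bound verifies Lyapunov's condition for the blocks. This proves (ii).

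**Under Condition 1(b).** We have $x_t=\sum_{j\ge0}P_j\varepsilon_{t-j}$, with $P_j=\Phi^jR\Gamma$ and $\sum_j\|P_j\|_2\lesssim1$. Whittle (1960, Theorem 2) shows that
$$|\varepsilon'Q\varepsilon-\mathbb E\varepsilon'Q\varepsilon|_4\lesssim\|Q\|_F$$
when $\varepsilon$ has independent centered coordinates with bounded eighth moments.

For fixed $i,j$, the sum $\sum_t\varepsilon_{t-1-i}'P_i'MP_j\varepsilon_{t-1-j}$ is such a form, with $\|Q\|_F\le\sqrt n\|P_i\|_2\|P_j\|_2$. Summing over $i$ and $j$ proves (i) for $D$. The same argument applies to $G$, since $u_t=P_0\varepsilon_t$.

For (ii), the variables $u_t'Mx_{t-1}$ are martingale differences with bounded fourth moments. Their conditional variances are $x_{t-1}'M'\mathrm{Cov}(u_t)Mx_{t-1}$. By (i), these average to $\sigma^2+o_p(1)$ on each segment. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) and the Cramér–Wold device complete the proof. $\square$

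### E.2 Proof of Lemma 2

**Step 1: a weighted norm for products.** Fix a sequence of $j$ spaces, each equal to $\mathcal A_0$, $\mathcal A_1$ or one of their transposes. We claim that there is a nonnegative $p\times p$ matrix $\pi$, depending only on this sequence, with two properties. First, $\sum_{i,i'}\pi_{ii'}\lesssim js$. Second, every product $F=F_1\cdots F_j$ of members of these spaces vanishes where $\pi$ does, and for each $l\le j$,
$$\|F\|_\pi:=\Big(\sum_{\pi_{ii'}>0}F_{ii'}^2/\pi_{ii'}\Big)^{1/2}\lesssim\|F_l\|_F\prod_{l'\ne l}\mu(F_{l'}).\tag{E.1}$$
Here $\mu(F')$ means $\mu(F)$, and the constants do not depend on $j$.

In the banded model, take $\pi_{ii'}=1\{|i-i'|\le jk_A\}$.

In the diagonal model, let $\pi$ be the product of the corresponding $j$ matrices $|W_\ell|/\|W_\ell\|_\star$ or their transposes, with absolute values taken entrywise. These matrices have row and column sums at most 1, so $\sum\pi_{ii'}\le p$. If $F_l$ has coefficient vector $\alpha$, then entrywise
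$$|F|\le K\prod_{l'\ne l}\mu(F_{l'})\ P\,\mathrm{diag}(|\alpha|)\,Q.$$
The matrices $P$ and $Q$ are nonnegative, have row and column sums at most 1, and satisfy $PQ=\pi$. By the Cauchy–Schwarz inequality,
$$\{P\,\mathrm{diag}(|\alpha|)Q\}_{ii'}^2\le\pi_{ii'}\sum_rP_{ir}\alpha_r^2Q_{ri'}.$$
Dividing by $\pi_{ii'}$ and summing gives at most $\sum_r\alpha_r^2\lesssim\|F_l\|_F^2$. This proves (E.1). The same construction gives weights $\tilde\pi$ for the spaces $\mathcal B_\ell$.

**Step 2: three random bounds.** Let $Z\in\{G,D\}$, and let $A^*$ and $B^*$ be nonrandom. There are random variables $\zeta_1,\zeta_2,\zeta_3$ with $|\zeta_i|_2\lesssim1$ such that, for all $F$ and $H$ supported on $\pi$ and $\tilde\pi$,
$$\begin{aligned}
|\langle Z,B^*\otimes F\rangle|&\le\zeta_1\sqrt{jsq/n}\,\|B^*\|_2\|F\|_\pi,\\
|\langle Z,H\otimes A^*\rangle|&\le\zeta_2\sqrt{jsp/n}\,\|A^*\|_2\|H\|_{\tilde\pi},\\
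|\langle Z,H\otimes F\rangle|&\le\zeta_3\,(js/\sqrt n)\,\|F\|_\pi\|H\|_{\tilde\pi}.
\end{aligned}\tag{E.2}$$
To prove the first, let $I_{ii'}$ be the matrix with a single 1 in position $(i,i')$. Then
$$\langle Z,B^*\otimes F\rangle^2\le\|F\|_\pi^2\sum_{i,i'}\pi_{ii'}\langle Z,B^*\otimes I_{ii'}\rangle^2.$$
By Lemma 1(i), the sum has mean $O(js\|B^*\|_F^2/n)$, and $\|B^*\|_F^2\le q\|B^*\|_2^2$. The second bound is symmetric. The third follows in the same way with the weights $\tilde\pi\otimes\pi$.

**Step 3: summation.** Put $A^{(j)}=A_0^{j-1}A_1$ and $F^{(j)}=\bar A^{(j)}-A^{(j)}$. Define $B^{(j)}$ and $H^{(j)}=\bar B^{(j)}-B^{(j)}$ in the same way. The Neumann series gives $\Delta=\sum_{j\ge1}\Delta_j$, where
$$\Delta_j=B^{(j)}\otimes F^{(j)}+H^{(j)}\otimes A^{(j)}+H^{(j)}\otimes F^{(j)}.$$

By telescoping, $F^{(j)}$ is a sum of $j$ products from the same sequence of spaces. Each product contains one factor $\bar A_\ell-A_\ell$, and
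$$\|\bar A_\ell-A_\ell\|_F\le\|h\|/\sqrt q,\qquad\mu(\bar A_\ell-A_\ell)\lesssim\min(1,\|h\|/\sqrt q).$$
Hence (E.1) gives $\|F^{(j)}\|_\pi\lesssim ja_0^j\|h\|/\sqrt q$. Likewise $\|H^{(j)}\|_{\tilde\pi}\lesssim jb_0^j\|h\|/\sqrt p$. By (E.2),
$$|\langle G,\Delta_j\rangle|\le\zeta^{(j)}j^3(a_0b_0)^j\big(\sqrt{s/n}\,\|h\|+\sqrt\epsilon\,\|h\|^2\big),$$
where $\zeta^{(j)}$ does not depend on $\bar\theta$ and $\mathbb E\zeta^{(j)}\lesssim1$.

The matrix $\Delta_i'\Delta_j$ is a sum of nine Kronecker products, whose factors are sums of products of length $i+j$.

- One is $(B^{(i)\prime}B^{(j)})\otimes(F^{(i)\prime}F^{(j)})$. By (E.1), $\|F^{(i)\prime}F^{(j)}\|_\pi\lesssim ij\,a_0^{i+j}\|h\|^2/q$. We apply the first line of (E.2), noting that $s/(nq)\le\epsilon$.
- One is $(H^{(i)\prime}H^{(j)})\otimes(A^{(i)\prime}A^{(j)})$, which is handled symmetrically.
- The other seven contain a difference in both Kronecker factors. The two factors have weighted norms $O(ij\,a_0^{i+j}\|h\|/\sqrt q)$ and $O(ij\,b_0^{i+j}\|h\|/\sqrt p)$. We apply the third line of (E.2).

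Together these give
$$|\langle D,\Delta_i'\Delta_j\rangle|\le\zeta^{(i,j)}(ij)^3(a_0b_0)^{i+j}\sqrt\epsilon\,\|h\|^2,\qquad\mathbb E\zeta^{(i,j)}\lesssim1,$$
with $\zeta^{(i,j)}$ not depending on $\bar\theta$. Since $a_0b_0<1$, summing over $i$ and $j$ proves the lemma. $\square$

### E.3 Proof of Lemma 3

Drop the index $\ell$, and write $\mathbf a=\mathrm{vec}(A)$ and $\mathbf b=\mathrm{vec}(B)$. Then $\|\bar C-C\|_F=\|\bar{\mathbf a}\bar{\mathbf b}'-\mathbf a\mathbf b'\|_F$. The vectors $\mathbf a$ and $\bar{\mathbf a}$ have equal length and make an angle of at most $\pi/2$. Projecting orthogonally to $\bar{\mathbf a}$ therefore gives
$$\|\mathbf b\|_2\|\bar{\mathbf a}-\mathbf a\|_2\le\sqrt2\,\|\bar C-C\|_F.$$
The triangle inequality then gives $\sqrt p\,\|\bar{\mathbf b}-\mathbf b\|_2\le(1+\sqrt2)\|\bar C-C\|_F$. Since $\|\mathbf b\|_2^2\ge cq$, this proves (S.2).

The normalization implies $\langle\bar A-A,A\rangle=-\|\bar A-A\|_F^2/2$. The corresponding component of $h-\Pi h$ is thus $-\|\bar A-A\|_F^2A/(2p)$. This proves (S.3).

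Next, $\Sigma_1=\Phi\Sigma_0$ gives
$$\Sigma_1-\bar C_0\Sigma_1-\bar C_1\Sigma_0=-(I-\bar C_0)\Delta\Sigma_0.$$
Condition 2(ii) and (S.2) now yield $\|h\|\lesssim\|\Delta\|_F$.

For $v\in\mathcal T$, renormalizing $\theta+tv$ gives a curve in $\Theta$ with derivative $v$ at $t=0$. Letting $t\to0$ shows $\|v\|\lesssim\|Jv\|_F$. The reverse bound follows from the formula for $J$. Since $\|\tilde Jv\|_F\asymp\|Jv\|_F$, the eigenvalue bounds follow. $\square$

## F Examples satisfying Conditions 1 and 2

Let the $e_t$ be i.i.d. $\mathcal N(0,I)$. If Condition 2(i) holds and $\|\Phi\|_2\le1-c$, then Condition 1(b) holds.

To check Condition 2(ii), put $F=\bar C_0-C_0$. Let $\mathcal O$ be the map that sets to zero every entry at which some $\bar C_1$ can be nonzero. It suffices to find $\gamma\ge c$ such that, for all $\bar\theta\in\Theta$,
$$\|\mathcal O(FC_1)\|_F\ge\gamma\|F\|_F,\qquad\|\Phi-C_1\|_2\le0.6\gamma.\tag{F.1}$$
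Indeed, let $\Psi=F\Phi+\bar C_1-C_1$. Then $\|\Psi\|_F\ge\|\mathcal O(F\Phi)\|_F\ge0.4\gamma\|F\|_F$, and hence $\|\bar C_1-C_1\|_F\lesssim\|\Psi\|_F$. The left side of Condition 2(ii) equals $\|\Psi\Sigma_0\|_F^2$, so the condition follows. Note also that $\|\Phi-C_1\|_2\le2\|C_0\|_2\|C_1\|_2$ when $\|C_0\|_2\le1/2$.

**Example 1 (diagonal model).** Let $W_1=I_p$ and $V_1=I_q$, and let Condition 2(i) hold with $\|C_0\|_2\vee\|C_1\|_2\le1/3$. Suppose the smallest singular value $\gamma$ of $C_1$ satisfies $\gamma\ge c\vee4\|C_0\|_2\|C_1\|_2$. Every $\bar C_1$ is diagonal, while $FC_1$ has zero diagonal. Thus (F.1) holds.

**Example 2 (banded model).** Let $k_B\ge1$ and $k_A\vee k_B=o(p\wedge q)$. Let $T_A$ have ones where $|i-i'|=k_A$ and zeros elsewhere, and define $T_B$ in the same way. Fix $0<\tau\le10^{-3}$. Let $A_0$ and $A_1$ be the normalized positive multiples of $T_A$ and $3I+T_A$, and put
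$$B_0=\tau T_B,\qquad B_1=\tau(3I+T_B).$$
For large $n$, Condition 2(i) holds with $a_0=a_1=3$, $b_0=3\tau$ and $b_1=6\tau$. Also $\|C_0\|_2\le4\tau$, $\|C_1\|_2\le9\tau$, and $C_1=\tau'(3I+T_B)\otimes(3I+T_A)$ with $\tau'\ge\tau/4$.

Index the entries of $F$ by $((i,j),(i',j'))$. Call $i$ interior if $2k_A<i\le p-2k_A$, and define interior $j$ similarly. Nonzero entries of $F$ have $0<|i'-i|\le k_A$.

For interior $i$, right multiplication by $I\otimes(3I+T_A)$ copies each such entry to the column index $i'+k_A\,\mathrm{sign}(i'-i)$. This position is outside the band and receives no other contribution. Further multiplication by $(3I+T_B)\otimes I$ mixes only the index $j'$ and does not reduce norms. Hence $\|\mathcal O(FC_1)\|_F$ is at least $\tau'$ times the norm of the part of $F$ with interior $i$. The same argument applies to the part with interior $j$ and $j'\ne j$.

Choose signs as in Lemma 3, and write $F=(\bar B_0-B_0)\otimes\bar A_0+B_0\otimes(\bar A_0-A_0)$. Since $B_0$ has zero diagonal, the part of $F$ covered by neither case has norm at most
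$$2a_0\sqrt{k_A}\,\|\bar B_0-B_0\|_F+2b_0\sqrt{k_B}\,\|\bar A_0-A_0\|_F.$$
By (S.2), this is $o(\|F\|_F)$ uniformly on $\Theta$. Therefore (F.1) holds for large $n$ with $\gamma=\tau/8$.

In this example the quantity $\delta_n$ of Theorem 2 is also bounded away from zero. An underfitted $\bar C_1$ misses the outer diagonals of $A_1$ or of $B_1$, so $\|\bar C_1-C_1\|_F\ge\|C_1\|_F/4$. On the other hand, $\|F\Phi\|_F\le36\tau\|C_1\|_F$. Since $\Psi=(I-\bar C_0)\Delta$, we get $\|\Delta\|_F^2\ge cN$.

## References

Bekker, P. A. (1994). Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* **62**, 657–681.

Chen, R., Xiao, H., and Yang, D. (2021). Autoregressive models for matrix-valued time series. *Journal of Econometrics* **222**, 539–560.

Dou, B., He, J., Tiwari, S., and Yao, Q. (2025). Spatio-temporal autoregressions for high dimensional matrix-valued time series. arXiv:2508.10291.

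Dou, B., Parrella, M. L., and Yao, Q. (2016). Generalized Yule–Walker estimation for spatio-temporal models with unknown diagonal coefficients. *Journal of Econometrics* **194**, 369–382.

Fan, J., and Yao, Q. (2003). *Nonlinear Time Series: Nonparametric and Parametric Methods*. Springer, New York.

Fernández-Val, I., and Weidner, M. (2016). Individual and time effects in nonlinear panel models with large $N$, $T$. *Journal of Econometrics* **192**, 291–312.

Gao, Z., Ma, Y., Wang, H., and Yao, Q. (2019). Banded spatio-temporal autoregressions. *Journal of Econometrics* **208**, 211–230.

Guo, S., Wang, Y., and Yao, Q. (2016). High-dimensional and banded vector autoregressions. *Biometrika* **103**, 889–903.

Hall, P., and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press, New York.

Ibragimov, R., and Müller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. *Journal of Business and Economic Statistics* **28**, 453–468.

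Jiang, H., Shen, B., Li, Y., and Gao, Z. (2024). Regularized estimation of high-dimensional matrix-variate autoregressive models. arXiv:2410.11320.

Lee, L.-F. (2003). Best spatial two-stage least squares estimators for a spatial autoregressive model with autoregressive disturbances. *Econometric Reviews* **22**, 307–335.

Li, J., and Chen, Y. (2025). Local interaction autoregressive model for high-dimensional time series data. arXiv:2511.09542.

Malinvaud, E. (1970). *Statistical Methods of Econometrics*, 2nd ed. North-Holland, Amsterdam.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *The Annals of Statistics* **16**, 356–366.

Reuvers, H., and Wijler, E. (2021). Sparse generalized Yule–Walker estimation for large spatio-temporal autoregressions with an application to NO2 satellite data. arXiv:2108.02864.

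Wang, W., and Lee, L.-F. (2013). Estimation of spatial autoregressive models with randomly missing data in the dependent variable. *The Econometrics Journal* **16**, 73–102.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications* **5**, 302–305.

Xu, Y., Sarkar, P., Khare, K., and Michailidis, G. (2026). High-dimensional matrix autoregressions: A unified framework for structured regularization. arXiv:2612.32171.
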